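\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\Im}{\mathrm{Im}\,}
\DeclareMathOperator{\Van}{Van}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Outerplanar graphs, perfect systems of mixed type,\\
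and graph-based equilibrium problems with cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiple orthogonal polynomials of mixed type for a $p\times q$ matrix
of compactly supported real measures, whose non-zero entries have infinite
support and form a connected bipartite graph. We find all such matrices that are
perfect (every index allowed by the graph is normal) and remain so when the
entries are multiplied by positive weights. The rows and columns must be
Angelesco systems, the graph must have an outerplanar drawing that respects the
order of the supports, and the signs must obey Kasteleyn's rule.

For these systems we obtain ratio asymptotics in terms of theta series. Here we
assume that adjacent edges have disjoint intervals, that the densities are
positive almost everywhere, and that the edges charged by a graph-based
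equilibrium problem connect all vertices. The last condition holds for all
directions outside finitely many hyperplanes. The result comes from a fluctuation
theorem for a Coulomb gas on an arbitrary bipartite graph.

We apply this to non-intersecting Brownian motions that start at different
negative times and end at different positive times. At low temperature and for
non-degenerate data, their positions at time zero are governed by the plane graph
of an optimal transport problem. This graph may have cycles, and the numbers of
paths along its edges can have discrete Gaussian fluctuations.
\end{abstract}

\section{Introduction}

The subject of this paper is multiple orthogonality of mixed type on a bipartite
graph. The data are a $p\times q$ matrix of measures on the real line, and the
graph records which entries are non-zero.

For $p=q=1$ these are the usual orthogonal polynomials. A positive measure with
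infinite support has non-zero Hankel determinants, and by Rakhmanov's theorem
\cite{Rak} its recurrence coefficients converge if it lives on an interval and
has an almost everywhere positive density there. For $p=1$ and $q\geq2$ the
oldest examples are the Angelesco systems, whose measures live on disjoint
intervals \cite{NS}. They are \emph{perfect} in the sense of Mahler \cite{Mah}:
none of their moment determinants vanishes. This depends only on the position of
the supports, and not on the densities. Nikishin systems are perfect as well
\cite{FL}, but there the densities are tied to each other.

Polynomials with $p,q\geq2$ describe non-intersecting Brownian motions with $p$
starting and $q$ ending points \cite{DaK}. Delvaux and Kuijlaars \cite{DK} showed
that at low temperature the limiting distribution of these paths solves a vector
equilibrium problem, with one measure for each edge of a planar bipartite graph.
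Their graph is a tree of a special shape. The masses of the measures are therefore
known in advance, the Riemann surface has genus zero, and planarity has no
separate role.

Our aim is to find out what happens when the graph has cycles. The moment
determinant is then a sum over the ways of distributing the particles among the
edges, and the terms have signs. Our first result, Theorem~\ref{thm:perfect},
says exactly when they cannot cancel. It classifies the matrices of measures
that are perfect regardless of the densities, and so it identifies the mixed type
analogue of an Angelesco system. The answer is topological: the graph must be
outerplanar, in a way that is compatible with the order of the intervals.

With cycles, the numbers of particles on the edges also fluctuate, and ratios of
polynomials oscillate. Our second result, Theorem~\ref{thm:theta}, describes this
by a single formula with a theta series. It holds for every bipartite graph under
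Rakhmanov's condition on the measures, with convex analytic external fields,
disjoint intervals on adjacent edges, and a connectedness assumption like the one
in \cite{DK}. It includes the critical situations in which an endpoint changes
from hard to soft or a new cut is born.

Finally, we show that cycles do occur for non-intersecting Brownian motions, once
the starting and ending \emph{times} are allowed to differ. The order of the
points then no longer decides which starting point is joined to which ending
point. In Theorem~\ref{thm:brown} we prove that at low temperature, for
non-degenerate data, this is decided by optimal transport. The limiting
distribution of \cite{DK} is the case of equal times.

\section{Statement of results}

\subsection{Assumptions}\label{sec:assumptions}

Let $W=(W_{k,l})$ be a $p\times q$ matrix of finite real measures with compact
support in $\R$. Each entry is either zero or has infinite support. The graph $G$
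has the $p$ rows and the $q$ columns as its vertices, and the set of edges
\[ E=\{(k,l)\mid W_{k,l}\neq0\}. \]
We assume throughout that $G$ is connected. The letters $k$, $l$ and $v$ denote a
row, a column and an arbitrary vertex. We write $e\sim e'$ if the edges $e\neq e'$
have a common vertex, and then call them adjacent.

An integer vector $n=(n_v)$ is \emph{balanced} if $\sum_kn_k=\sum_ln_l$. An
\emph{index} is a balanced vector with non-negative entries. It is \emph{normal}
if the block Hankel determinant
\begin{equation}\label{defD}
D(n)=\det\left(\int x^{i+j}\,dW_{k,l}(x)\right)_{(k,i),(l,j)},
\qquad 0\leq i<n_k,\quad 0\leq j<n_l,
\end{equation}
is non-zero; both sets of pairs are ordered lexicographically. For a normal index
and a row $k$ there is a unique vector of polynomials $(A_1,\ldots,A_p)$, with
$A_k$ monic of degree $n_k$ and $\deg A_i<n_i$ for $i\neq k$, such that
\begin{equation}\label{orth}
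\sum_{i=1}^p\int A_i(x)\,x^j\,dW_{i,l}(x)=0,\qquad 0\leq j<n_l,\quad l=1,\ldots,q.
\end{equation}
These are the multiple orthogonal polynomials of mixed type. We put $P_{n,k}=A_k$.

For $m\in\R^E$ let $(\partial m)_v=\sum_{e\ni v}m_e$. A \emph{flow} is a vector
$m\in\Z^E$ with non-negative entries, and an index is \emph{admissible} if it is
equal to $\partial m$ for some flow. For any other index, each term in the
expansion of \eqref{defD} contains a zero entry. If $W$ has no zero entries, then
all indices are admissible.

\begin{definition}
The matrix $W$ is \emph{perfect} if every admissible index is normal.
\end{definition}

\subsection{Perfect systems}

\begin{definition}\label{def:outer}
We call $W$ an \emph{Angelesco matrix} if $W_e=\epsilon_e\sigma_e$ for all
$e\in E$, where $\epsilon_e=\pm1$, the measure $\sigma_e$ is positive, and the
convex hulls $\Delta_e$ of the supports have disjoint interiors for adjacent
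edges. The edges at a vertex are then ordered by the position of their intervals.

An Angelesco matrix is \emph{outerplanar} if $G$ can be drawn without crossings in
a closed disk, with all vertices on the boundary, so that the following holds.
Turning counterclockwise around a vertex, starting outside the disk, one meets the
edges in increasing order if the vertex is a row, and in decreasing order if it is
a column.
\end{definition}

\begin{theorem}\label{thm:perfect}
For a matrix $W$ as in Section~\ref{sec:assumptions} the following are equivalent.
\begin{enumerate}
\item[\rm(a)] The matrix $(w_eW_e)$ is perfect for all positive continuous
functions $w_e$.
\item[\rm(b)] $W$ is an Angelesco matrix, and $(w_eW_e)$ is perfect for all
positive constants $w_e$.
\item[\rm(c)] $W$ is an outerplanar Angelesco matrix, and every cycle $\gamma$ of
$G$, of length $2\ell$ say, satisfies
\begin{equation}\label{kasteleyn}
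\prod_{e\in\gamma}\epsilon_e=(-1)^{\ell-1}.
\end{equation}
\end{enumerate}
Every connected outerplanar bipartite graph with at least one edge is the graph of
such a matrix.
\end{theorem}

\begin{corollary}\label{cor:zeros}
If $W$ satisfies these conditions and $n$ is admissible, then all zeros of
$P_{n,k}$ are real and simple.
\end{corollary}

\subsection{Equilibrium problem}

In this and the next subsection $G$ is any connected bipartite graph without
multiple edges. Each edge carries a compact interval $\Delta_e$ of positive
length, a finite positive measure $\sigma_e$ on it, and an external field $V_e$.

For a flow $m$ we place $m_e$ particles $x_{e,1},\ldots,x_{e,m_e}$ on $\Delta_e$.
Let $x^v$ be the list of the particles on the edges at $v$, and let $\Van$ be the
absolute value of the Vandermonde determinant. For a vector of functions $f=(f_e)$
we define
\begin{align}
Z_N(m;f)&=\frac1{\prod_em_e!}\int\prod_v\Van(x^v)
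 \prod_{e,i}\exp\big(f_e(x_{e,i})-NV_e(x_{e,i})\big)\,d\sigma_e(x_{e,i}),
 \label{defZ}\\
\cZ_N(n;f)&=\sum_{\partial m=n}Z_N(m;f).\label{defcZ}
\end{align}
After normalization, the terms of $\cZ_N(n;0)$ define a probability measure on
configurations. We call it the \emph{graph ensemble}. Its vector of counting
measures is denoted by $\eta$, so that $\eta_e=\sum_i\delta_{x_{e,i}}$. For a
vector of measures $\nu$ we write $\nu(f)=\sum_e\int f_e\,d\nu_e$ and
$\nu^v=\sum_{e\ni v}\nu_e$.

Let $U^\nu(x)=\int\log\frac1{|x-y|}\,d\nu(y)$, $I(\nu,\nu')=\int U^\nu d\nu'$ and
$I(\nu)=I(\nu,\nu)$. For vectors of measures we put
\begin{equation}\label{energy}
K(\nu,\nu')=\sum_e\sum_{e'\sim e}I(\nu_e,\nu'_{e'}),\qquad
\cE_0(\nu)=\sum_eI(\nu_e)+\frac12K(\nu,\nu)=\frac12\sum_vI(\nu^v).
\end{equation}
Given numbers $\bar n_v>0$, the equilibrium problem asks for the minimum of
\begin{equation}\label{problem}
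\cE(\mu)=\cE_0(\mu)+\mu(V)
\end{equation}
over the positive measures $\mu_e$ on $\Delta_e$ for which $\mu^v$ has mass
$\bar n_v$ for every $v$. The interaction is that of \cite{DK}, but only the masses
at the vertices are prescribed.

\begin{assumption}\label{ass:basic}
The intervals of adjacent edges are disjoint. The absolutely continuous part of
$\sigma_e$ has a density $\sigma_e'>0$ almost everywhere on $\Delta_e$. Each $V_e$
is convex and real analytic on $\Delta_e$; it may be zero. The index $n$ is
admissible and depends on $N$, and $n_v/N\to\bar n_v>0$ for every $v$ as
$N\to\infty$.
\end{assumption}

\begin{proposition}\label{prop:equilibrium}
Under Assumption~\ref{ass:basic} there is a unique minimizer $\mu$. Let $t_e$ be
the mass of $\mu_e$, and let $\widehat V_e=V_e+\sum_{e'\sim e}U^{\mu_{e'}}$. If
$t_e>0$, then the support $S_e$ of $\mu_e$ is an interval. If $t_e=0$, then the set
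$S_e$ where $\widehat V_e$ is minimal on $\Delta_e$ is a single point.
\end{proposition}

\begin{proof}
Existence follows from compactness and lower semicontinuity. A non-zero signed
measure of mass zero and finite energy has positive energy
\cite[Lemma I.1.8]{ST}. Since adjacent intervals are disjoint, the $\nu^v$
determine $\nu$, and so
\begin{equation}\label{positive}
\cE_0(\nu)>0\qquad\text{if $\nu\neq0$ has finite energy and every $\nu^v$ has mass zero.}
\end{equation}
This gives uniqueness. The measure $\mu_e$ is the equilibrium measure of mass
$t_e$ in the convex field $\widehat V_e$, so its support is an interval
\cite[Theorem IV.1.10]{ST}. If $t_e=0$, then some adjacent edge has positive mass,
and $\widehat V_e$ is strictly convex.
\end{proof}

We call an edge \emph{charged} if $t_e>0$.

\begin{assumption}\label{ass:connected}
The charged edges connect all vertices of $G$.
\end{assumption}

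This can fail only if $\sum_{k\in A}\bar n_k=\sum_{l\in B}\bar n_l$ for a
non-empty proper set $A$ of rows and a set $B$ of columns. So it holds for all
$\bar n$ outside finitely many hyperplanes.

\subsection{Theta series asymptotics}\label{sec:theta}

Let $\kappa_e=|S_e|/4$, and let $\omega_e$ be the arcsine probability measure on
$S_e$. If $S_e$ is a point, then $\kappa_e=0$ and $\omega_e$ is a unit point mass.
In the next formula $\xi$ ranges over the vectors of signed measures $\xi_e$ on
$S_e$ with mass zero and finite energy. For $h\in\R^E$ we write
$\omega_h=(h_e\omega_e)$, and for real analytic $f$ we define
\begin{equation}\label{defHQ}
H(h)=\min_\xi\Big(\sum_eI(\xi_e)+\frac12K(\omega_h+\xi,\omega_h+\xi)\Big),
\qquad Q(f)=2\max_\xi\big(\xi(f)-\cE_0(\xi)\big).
\end{equation}
Let $\nu_h=\omega_h+\xi$, where $\xi$ solves the first problem. We will see in
Lemma~\ref{lem:gauss} that the extrema are attained, that $\nu_h$ is linear in
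$h$, and that $H$ and $Q$ are quadratic forms. We extend $Q$ bilinearly to complex
$f$. All these objects depend only on $G$ and the sets $S_e$.

\begin{theorem}\label{thm:theta}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:connected} hold. Then there
are constants $C_N>0$, vectors $m_N\in\Z^E$ and $y_N\in(0,\infty)^E$, and vectors of
real measures $M_N$, with $m_N/N\to t$ and $M_N/N\to\mu$ weakly, for which the
following holds. With the convention $0^0=1$, let
\begin{equation}\label{defTheta}
\Theta_N(j;f)=\sum_{\substack{h\in\Z^E\\ \partial(m_N+h)=n+j}}
 \exp\big(-H(h)+\nu_h(f)\big)\prod_ey_{N,e}^{h_e}\,\kappa_e^{h_e(h_e-1)}.
\end{equation}
Then for every fixed balanced vector $j$, and all complex functions $f_e$ that are
analytic near $\Delta_e$,
\begin{equation}\label{master}
\cZ_N(n+j;f)=C_N\exp\Big(M_N(f)+\frac12Q(f)\Big)
 \big(\Theta_N(j;f)+o(1)\,\Theta_N(j;0)\big)
\end{equation}
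as $N\to\infty$. The quotient $\Theta_N(j;f)/\Theta_N(j;0)$ is bounded, and for
real $f$ it is bounded away from zero. These statements are uniform for $f$
bounded on a fixed complex neighborhood of the intervals.
\end{theorem}

The measures $\sigma_e$ enter only through $C_N$, $m_N$, $y_N$ and $M_N$, which do
not depend on $j$ or $f$. We do not give asymptotic expansions of these
quantities. In the ratios below, $C_N$ and $M_N$ cancel.

\begin{corollary}\label{cor:ratio}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:connected} hold, and that
the matrix with entries $\epsilon_e\exp(-NV_e)\sigma_e$ satisfies condition
{\rm(c)} of Theorem~\ref{thm:perfect}. Fix a balanced vector $j$ and a row $k$. Let
$f_z$ be equal to $\log(z-x)$ on the edges at $k$, and to zero on the other edges.
Then
\begin{align}
\frac{|D(n+j)D(n-j)|}{D(n)^2}
 &=\frac{\Theta_N(j;0)\,\Theta_N(-j;0)}{\Theta_N(0;0)^2}+o(1),\label{turan}\\
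\frac{P_{n+j,k}(z)}{P_{n,k}(z)}
 &=\frac{\Theta_N(j;f_z)\,\Theta_N(0;0)}{\Theta_N(0;f_z)\,\Theta_N(j;0)}+o(1),
 \label{ratio}
\end{align}
the latter uniformly on compact subsets of $\C\setminus\R$. Both ratios stay
bounded away from zero and infinity.
\end{corollary}

For $p=q=1$ and $j=(1,1)$, the left-hand side of \eqref{turan} is the square of a
recurrence coefficient and the right-hand side is $\kappa^2+o(1)$. For $V=0$ this is
Rakhmanov's theorem.

\begin{corollary}\label{cor:fluct}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:connected} hold. Let $h$ be a
random vector whose probabilities are proportional to the terms of
$\Theta_N(0;0)$, and let $X$ be an independent standard normal variable. Then the
laws of $h$ are tight, and the graph ensemble has the following properties.
\begin{enumerate}
\item[\rm(a)] $\eta/N\to\mu$ in probability.
\item[\rm(b)] The total variation distance between the laws of $m-m_N$ and $h$
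tends to zero.
\item[\rm(c)] For real analytic $f$, the L\'evy distance between the laws of
$\eta(f)-M_N(f)$ and $\sqrt{Q(f)}\,X+\nu_h(f)$ tends to zero.
\end{enumerate}
\end{corollary}

\subsection{Non-intersecting Brownian motions}\label{sec:brown}

Fix $p$ distinct sources $(-r_k,a_k)$ and $q$ distinct sinks $(s_l,b_l)$ in the
time-space plane, where $r_k,s_l>0$. We consider $N$ Brownian paths with variance
$T/N$ per unit time. Of these, $n_k$ start at the $k$th source and $n_l$ end at the
$l$th sink, and $n_v/N\to\bar n_v>0$. All ways of matching starting points with
ending points are allowed, each weighted by the product of the transition
densities, and the paths are conditioned not to meet. Put
\begin{equation}\label{brownV}
V_{k,l}(x)=\frac{(x-a_k)^2}{2r_k}+\frac{(x-b_l)^2}{2s_l}
 =c_{k,l}+\frac{r_k+s_l}{2r_ks_l}(x-x_{k,l})^2,
\end{equation}
where
\[ c_{k,l}=\frac{(b_l-a_k)^2}{2(r_k+s_l)},\qquad
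 x_{k,l}=\frac{s_la_k+r_kb_l}{r_k+s_l}. \]
Cut the paths at time $0$, and apply the confluent Karlin--McGregor formula
\cite{KM} to each source and each sink separately. This gives the following
description, which we take as the definition of the model with coinciding endpoints.
\begin{enumerate}
\item Sample the graph ensemble on the complete bipartite graph, with
$\Delta_e=\R$, Lebesgue measure, and external fields $V_e/T$. The particles on the
edge $(k,l)$ are the positions at time $0$ of the paths from $k$ to $l$.
\item Independently for each vertex $v$, join $v$ to the points $x^v$ by
non-intersecting Brownian bridges.
\item Condition on the event that no two paths meet, except at a common endpoint.
\end{enumerate}

A \emph{plan} is a non-negative matrix $(t_{k,l})$ with row and column sums
$\bar n_v$. It is \emph{optimal} if it minimizes $\sum c_{k,l}t_{k,l}$. Let $G$ be
the union of the supports of the optimal plans. We draw each edge of $G$ as the
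straight segment from its source to its sink.

\begin{assumption}\label{ass:brown}
The support of every optimal plan connects all vertices. No segment of $G$ contains
a source or a sink in its interior.
\end{assumption}

\begin{theorem}\label{thm:brown}
Under Assumption~\ref{ass:brown} the segments of $G$ meet only at common endpoints,
and there are $\delta>0$ and $T^*>0$ such that the following holds for $0<T<T^*$.
\begin{enumerate}
\item[\rm(a)] The law of the positions at time $0$, labelled by source and sink, is
within $O(e^{-N})$ in total variation of the graph ensemble on $G$ with intervals
$[x_e-\delta,x_e+\delta]$, Lebesgue measure, and external fields $V_e/T$.
\item[\rm(b)] This ensemble satisfies Assumptions~\ref{ass:basic} and
\ref{ass:connected}. Hence Corollary~\ref{cor:fluct} gives the limiting
distribution of the positions, their fluctuations, and the law of the numbers of
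paths from each source to each sink.
\item[\rm(c)] As $T\to0$, the equilibrium masses $t_e$ tend to the optimal plan
with the smallest value of $\sum_et_e^2$.
\end{enumerate}
\end{theorem}

We make no claim about higher temperatures, or about configurations in which some
paths end before others start.

\subsection{Special cases}

\subsubsection{Matrices without zero entries}

The only outerplanar complete bipartite graphs are the stars and the $4$-cycle.
Stars give the Angelesco systems. The $4$-cycle gives matrices such as
\[ W=\begin{pmatrix}\sigma_{1,1}&\sigma_{1,2}\\-\sigma_{2,1}&\sigma_{2,2}\end{pmatrix}, \]
where both diagonal intervals lie to the left of both off-diagonal intervals. For
this matrix every index is normal, whatever the positive measures of infinite
support. On the other hand, no $2\times3$ matrix without zero entries has property
(a) of Theorem~\ref{thm:perfect}.

\subsubsection{All edges charged: the Riemann surface}

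The following interpretation is not used in the proofs. Suppose that all edges are
charged. As in \cite{DK}, take one sheet for each vertex, and glue the sheets $k$
and $l$ crosswise along $S_{k,l}$. This gives a surface $\mathcal R$ of genus
$g=|E|-p-q+1$. The upper halves of the row sheets and the lower halves of the column
sheets form the surface $\Sigma$ of Section~\ref{sec:signs}. Outerplanarity
therefore means that $\mathcal R$ has the maximal number $g+1$ of real ovals, and
that all $p+q$ points at infinity lie on one oval.

Let $\partial h=0$, and let $F_v$ be the Cauchy transform of $(\nu_h)^v$. By the
variational conditions, the differentials $-F_k\,dz$ and $F_l\,dz$ join into a
holomorphic differential on $\mathcal R$. Its periods around the cuts are
$\pm2\pi ih_e$, and
\[ H(h)-\sum_eh_e^2\log\kappa_e=\cE_0(\nu_h)=\frac1{4\pi}\sum_v\int_\C|F_v|^2\,dA. \]
So the quadratic form in \eqref{defTheta} is $\pi$ times the imaginary part of the
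period matrix of $\mathcal R$. If an edge is not charged, then its cut shrinks to a
point and only $h_e\in\{0,1\}$ contributes to \eqref{defTheta}, as for the theta
function of a nodal curve.

\subsubsection{Brownian motions: a tree and a cycle}

If all $r_k$ are equal and all $s_l$ are equal, then the only optimal plan is the
order preserving one. Assumption~\ref{ass:brown} becomes the connectedness
assumption of \cite{DK}. By \cite[Lemma 3.1]{DK} the restriction to
$[x_e-\delta,x_e+\delta]$ does not change the minimizer for small $T$, and we
recover the limiting distribution found there.

For an example with a cycle, take $a_1=a_2=0$, $r_1\neq r_2$, $b_1=1$, $b_2=-1$ and
$s_1=s_2$. Let the sources have masses $\alpha$ and $1-\alpha$, with
$\alpha\neq1/2$, and let both sinks have mass $1/2$. All plans are optimal and
connected, so $G$ is the $4$-cycle. By symmetry and uniqueness $t_{k,1}=t_{k,2}$,
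so all four edges are charged. For every fixed $T<T^*$, the number of paths from
the first source to the first sink remains random as $N\to\infty$, and its
fluctuations are discrete Gaussian.

\subsubsection{Comparison with earlier work}

Hermite--Pad\'e systems generated by trees were introduced by Gonchar, Rakhmanov
and Sorokin \cite{GRS}. Aptekarev and Lysov \cite{AL} allowed cycles. They let the
masses flow between the intervals (see also \cite{BKMW}), and obtained weak
asymptotics, as well as strong asymptotics by a Riemann--Hilbert analysis. These
systems are vectors of Markov functions and include attractive interactions, which
we do not treat. Ratio asymptotics under Rakhmanov's condition are known for
Nikishin systems \cite{ALR}, and strong asymptotics under a Szeg\H o type condition
for Angelesco systems \cite{ADY}. In both cases the genus is zero. For one measure
on several intervals, the approach to a torus of quasi-periodic limits goes back to
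Widom \cite{Wid}, and under Rakhmanov's condition it is due to Remling \cite{Rem}.

If all $n_v=1$, then \eqref{kasteleyn} is Kasteleyn's rule \cite{Kas}, and the
question of normality for all weights is P\'olya's permanent problem. That problem
also has non-planar solutions \cite{RST}. Kenyon and Ovenhouse \cite{KO} extended
Kasteleyn's theorem to block matrices on planar graphs, with signs that depend on
the parities of the block sizes. The implication (c)$\Rightarrow$(a) can also be
derived from their theorem. We give a direct proof which yields the converse at the
same time.

Gaussian plus discrete Gaussian fluctuations are known for multi-cut log-gases
\cite{BG,BGK,Shc}. Borot, Gorin and Guionnet \cite{BGG} proved them for discrete
ensembles with several groups of particles, including interactions that come from
graphs. These works assume analytic weights and an off-critical equilibrium measure,
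and in return they also expand the partition function. Theorem~\ref{thm:theta} needs
neither off-criticality nor any smoothness of the $\sigma_e$.

\subsection{About the proofs and outline of the paper}

In Section~\ref{sec:signs} we express the signs by a quadratic function modulo $2$,
as is usual for dimers on surfaces \cite{CR}, and we prove
Theorem~\ref{thm:perfect}. Section~\ref{sec:scalar} contains a version of
Rakhmanov's theorem for one interval with a varying weight. It combines the
comparison with Bernstein--Szeg\H o weights from \cite{MNT,Rak} with weighted
polynomial approximation in the spirit of \cite{Tot}. In Section~\ref{sec:fixed} we
couple the edges, keeping the numbers of particles fixed. The idea of decoupling the
intervals and linearizing their interaction by a Gaussian integral is taken from
Shcherbina \cite{Shc}. Since no rate of convergence is available here, we center at
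an exact fixed point for finite $N$. We sum over the flows in
Section~\ref{sec:sum}, and we treat the Brownian motions in
Section~\ref{sec:proofbrown}.

\section{Signs and planarity}\label{sec:signs}

\subsection{Expansion of the determinant}

Let $W$ be an Angelesco matrix. We order $E$ in two ways: by row and then by the
position of the interval, and by column and then by the position of the interval. A
pair $\{e,e'\}$ is an \emph{inversion} if the two orders disagree on it. For
$m,m'\in\Z^E$ we define, modulo $2$,
\[ \chi(m)=\sum_{\text{inversions}}m_em_{e'}+\sum_{\epsilon_e=-1}m_e,\qquad
 \beta(m,m')=\chi(m+m')-\chi(m)-\chi(m'). \]
The form $\beta$ is bilinear, and $\beta(m,m)=0$. Let $Z(m)$ be the integral
\eqref{defZ} with $f=V=0$. It is positive because the supports are infinite.

\begin{lemma}\label{lem:expansion}
For every index $n$ we have $D(n)=\sum_{\partial m=n}(-1)^{\chi(m)}Z(m)$, where the
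sum is over flows.
\end{lemma}

\begin{proof}
On the disjoint union of the intervals $\Delta_e$, let $\phi_{v,i}$ be the function
that equals $x^i$ on the edges at $v$ and vanishes on the others. The entries in
\eqref{defD} are the integrals of $\phi_{k,i}\phi_{l,j}$. By Andr\'eief's identity,
$D(n)$ is the integral of $\det(\phi_{k,i})\det(\phi_{l,j})$ over unordered
configurations. If there are $m_e$ particles on the edge $e$, then this product
vanishes unless $\partial m=n$.

List the particles in increasing order on each edge. If the edges are taken in the
first order, then the first matrix is block diagonal with determinant
$\prod_k\Van(x^k)$. If they are taken in the second order, then the second
determinant is $\prod_l\Van(x^l)$. Passing from one list to the other exchanges a
block of $m_e$ particles with a block of $m_{e'}$ particles for each inversion.
Together with the signs of the measures this gives $(-1)^{\chi(m)}$.
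\end{proof}

\subsection{The topological lemma}

We identify a cycle with its indicator vector, and we write $\one_e$ for the
indicator vector of an edge.

\begin{lemma}\label{lem:topology}
An Angelesco matrix is outerplanar if and only if $\beta(\gamma,\one_e)=0$ for all
cycles $\gamma$ and all edges $e$.
\end{lemma}

\begin{proof}
Take an oriented disk for each vertex $v$, with a marked boundary point $\infty_v$.
Attach an untwisted band for each edge. Do this so that, going counterclockwise from
$\infty_v$, the bands come in increasing order at a row and in decreasing order at a
column. The result is an oriented surface $\Sigma$ with boundary, which retracts
onto $G$.

The matrix is outerplanar if and only if $\Sigma$ has genus zero and all marked
points lie on one boundary component. Indeed, a drawing can be thickened to such a
surface. Conversely, we embed $\Sigma$ in the plane with that component as its outer
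boundary, and pull each vertex through its marked point to a large circle.

We now immerse $\Sigma$ in the plane. Put the rows at the points $(0,k)$ and the
columns at the points $(3,l)$. Draw each edge as a broken line with corners at the
abscissas $1$ and $2$. At abscissa $1$ the edges are to be in the first order from
bottom to top, and at abscissa $2$ in the second order. Two edges then cross exactly
when they form an inversion. Add a horizontal ray to the left from each row, and to
the right from each column. Turning counterclockwise from the ray, we meet the edges
at a vertex in the order used for $\Sigma$. So a thickening of the drawing is an
immersion of $\Sigma$, with the marked points on the rays.

For $e=(k,l)$, the edge and its two rays form a curve that separates the plane. It
therefore meets any closed curve in general position an even number of times. Apply
this to a cycle $\gamma$, slightly perturbed inside $\Sigma$. Modulo $2$, there are
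$\beta(\gamma,\one_e)$ intersections that come from crossings of different bands.
The others are intersections in $\Sigma$ with the arc $L_e$ that runs from
$\infty_k$ along $e$ to $\infty_l$. Hence
\[ \beta(\gamma,\one_e)=\gamma\cdot L_e\pmod 2. \]
The intersection pairing between $H_1(\Sigma;\Z/2)$ and
$H_1(\Sigma,\partial\Sigma;\Z/2)$ is non-degenerate, and the cycles of $G$ generate
the first group. So the condition in the lemma says that every $L_e$ vanishes in
$H_1(\Sigma,\partial\Sigma;\Z/2)$.

Suppose that this holds. Then the two ends of each $L_e$ lie on the same boundary
component, and since $G$ is connected, so do all marked points. Every cycle is
homologous to the sum of its arcs $L_e$. So the intersection form on
$H_1(\Sigma;\Z/2)$ vanishes, and the genus is zero. Conversely, on a surface of
genus zero an arc with both ends on one boundary component is separating, and its
relative class is zero.
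\end{proof}

\subsection{Proof of Theorem~\ref{thm:perfect}}

\paragraph{(a) implies (b).}
The positive continuous weights form a convex set, so the determinant of an
admissible index has the same sign for all of them. For $n=\partial\one_e$ this says
that $\int w\,dW_e$ has a constant sign. Thus $W_e=\epsilon_e\sigma_e$ with
$\sigma_e$ positive. For $e\sim e'$ and $n=\partial(\one_e+\one_{e'})$ the
determinant is
\[ \pm\iint(y-x)\,w_e(x)\,w_{e'}(y)\,d\sigma_e(x)\,d\sigma_{e'}(y). \]
If the interiors of $\Delta_e$ and $\Delta_{e'}$ meet, then the two supports contain
points $x<y$ and also points $x>y$. Concentrating the weights near such points gives
both signs. Hence $W$ is an Angelesco matrix.

\paragraph{(b) implies (c).}
Let $m$ and $m'$ be flows with $\partial m=\partial m'=n$, each supported on a
forest. The determinant $D(n)$ is a polynomial in the constants $w_e$. It has a
constant sign for positive $w_e$, so it does not take both signs for non-negative
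$w_e$. A flow on a forest is determined by its vertex sums. Taking for $w$ the
indicator of the support of $m$, and then that of $m'$, we find from
Lemma~\ref{lem:expansion} that $\chi(m)=\chi(m')$.

A cycle $\gamma$ of length $2\ell$ is the sum of two matchings $\gamma^+$ and
$\gamma^-$ with the same vertex sums. A matching with one extra edge is a forest.
Therefore
\begin{equation}\label{matchings}
\chi(\gamma^+)=\chi(\gamma^-),\qquad
\chi(\gamma^++\one_e)=\chi(\gamma^-+\one_e)\quad\text{for all }e.
\end{equation}
Subtracting these equations gives $\beta(\gamma,\one_e)=0$, so $W$ is outerplanar.
The flows $\gamma^\pm$ correspond to two terms of an ordinary $\ell\times\ell$
determinant whose permutations differ by an $\ell$-cycle. So the first equation in
\eqref{matchings} is equivalent to \eqref{kasteleyn}.

\paragraph{(c) implies (a).}
For a cycle $\gamma$ we have $\beta(\gamma,\cdot)=0$, so
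$\chi(m+\gamma)-\chi(m)$ does not depend on $m$. For $m=\gamma^-$ it is
$\chi(\gamma^+)-\chi(\gamma^-)$, which vanishes by \eqref{kasteleyn}. Two flows with
the same vertex sums differ modulo $2$ by a sum of cycles. Hence all terms in
Lemma~\ref{lem:expansion} have the same sign, and
\begin{equation}\label{nocancel}
|D(n)|=\sum_{\partial m=n}Z(m)>0
\end{equation}
for admissible $n$. Condition (c) is not affected by positive weights, so (a)
follows.

\paragraph{Existence.}
Draw a given outerplanar bipartite graph with non-crossing chords of a circle. Let
$\Delta_{k,l}$ be a short interval around the length of the counterclockwise arc
from $k$ to $l$. These intervals have the order required in
Definition~\ref{def:outer}. By Lemma~\ref{lem:topology}, $\chi$ is linear on the
span of the cycles modulo $2$. A change of the signs $\epsilon_e$ adds an arbitrary
linear form to $\chi$, so we can make $\chi$ vanish on this span. Then
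$\chi(\gamma^+)=\chi(\gamma^-+\gamma)=\chi(\gamma^-)$, which is \eqref{kasteleyn}.
\qed

\subsection{Proof of Corollary~\ref{cor:zeros}}

Suppose that $A_k=P_{n,k}$ has a non-real or a multiple zero. Then
$A_k=w\widetilde A_k$, where $w\geq0$ is a quadratic polynomial. Multiply row $k$ of
$W$ by $w$. The new matrix still satisfies (c). Choose a flow with $\partial m=n$
and an edge $e$ at $k$ with $m_e\geq1$. The index $n'=n-\partial\one_e$ is
admissible. With $\widetilde A_k$ in the place of $A_k$ we have a non-zero vector of
polynomials, of degrees less than $n'_i$, that satisfies \eqref{orth} for the new
matrix. So $n'$ is not normal, a contradiction. \qed

\medskip
We will also need the Heine formula
\begin{equation}\label{heine}
P_{n,k}(z)=\E\prod_{x\in x^k}(z-x),
\end{equation}
where the expectation is in the graph ensemble and (c) is assumed. To obtain it, add
the row $(k,n_k)$ to the moment matrix. Add also a column with $z^i$ in row $(k,i)$
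and zeros in the other blocks. By Cramer's rule the determinant is
$\pm D(n)P_{n,k}(z)$. For $i=n_k-1,\ldots,0$ subtract $z$ times row $(k,i)$ from row
$(k,i+1)$. Up to a sign, this leaves \eqref{defD} with row $k$ of $W$ multiplied by
$z-x$. The expansion of Lemma~\ref{lem:expansion} now gives \eqref{heine}, since
both sides are monic.

\section{One interval with a varying weight}\label{sec:scalar}

In this section $\sigma$ is a finite positive measure on a compact interval
$\Delta$, with $\sigma'>0$ almost everywhere, and $V$ is convex and real analytic on
$\Delta$. For $t>0$ let $\mu$ minimize $I(\mu)+\int V\,d\mu$ among the measures of
mass $t$ on $\Delta$. Its support is an interval $S$, its potential is continuous,
and for some constant $\ell$,
\begin{equation}\label{EL}
2U^\mu+V=\ell\ \text{ on }S,\qquad 2U^\mu+V>\ell\ \text{ on }\Delta\setminus S,
\end{equation}
see \cite[Chapters I and IV]{ST}. The inequality is strict because the left-hand
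side is strictly convex off $S$. For $t=0$ we assume that $V$ has a unique minimum
point, and $S$ consists of that point.

Let $V_N$ be real on $\Delta$ and analytic in a fixed complex neighborhood of
$\Delta$, with $V_N\to V$ uniformly there. Let $p_i$ be the orthonormal polynomials
for $\sigma_N=e^{-NV_N}\sigma$, so that
\[ xp_i=a_{i+1}p_{i+1}+b_ip_i+a_ip_{i-1},\qquad a_0=0. \]
The coefficients are bounded in terms of $\Delta$ alone. Here and below, $N$ may
tend to infinity along any subsequence.

\begin{proposition}\label{prop:scalar}
If $d/N\to t$, then $a_d\to|S|/4$, and $b_d$ tends to the midpoint of $S$.
\end{proposition}

\subsection{Two lemmas}

\begin{lemma}\label{lem:local}
If $d/N\to t$ and $F\subset\Delta\setminus S$ is closed, then
$\int_Fp_d^2\,d\sigma_N\to0$.
\end{lemma}

\begin{proof}
Since $\sigma'>0$ almost everywhere, polynomials of degree $O(N)$ satisfy
$\max_\Delta|P|\leq e^{o(N)}\|P\|_{L^2(\sigma)}$, see
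\cite[Theorems 3.2.3 and 4.1.1]{StT}. Apply this to $p_dR^N$, where $R$ is a fixed
polynomial as close to $e^{-V/2}$ as we wish. We find
$\max_\Delta p_d^2e^{-NV}\leq e^{o(N)}$.

For $t>0$, let $g_S$ be the Green function of the complement of $S$ with pole at
infinity. The maximum principle for $\log|p_d|+NU^\mu-(d-tN)_+\,g_S$ gives
\[ p_d^2e^{-NV}\leq\exp\big(-N(2U^\mu+V-\ell)+o(N)\big)\qquad\text{on }\Delta, \]
and we conclude by \eqref{EL}. For $t=0$, take an interval $J\subset\Delta$ with
$\max_JV<\min_FV$. Since $d=o(N)$ we have
$\max_\Delta|p_d|\leq e^{o(N)}\max_J|p_d|$, and again $p_d^2e^{-NV}$ is
exponentially small on $F$. Replacing $V$ by $V_N$ costs a factor $e^{o(N)}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $d/N\to t>0$. Every interior point $x_0$ of $S$ has a neighborhood $J$ with the
following property. If $f\geq0$ is continuous with compact support in $J$, then
there are real polynomials $P_N$ of degree less than $d$ such that
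$P_N^2e^{-NV_N}\to f$ uniformly on $\Delta$.
\end{lemma}

\begin{proof}
The equilibrium measure depends weakly continuously on its mass, and its support is
an interval. So there is $t'<t$ such that $x_0$ is interior to the support of the
equilibrium measure $\mu'$ of mass $t'$. Fix $\tau>0$ with $t'+2\tau<t$, and fix
$L>|\Delta|^2$. Consider
\[ \psi(x)=-2U^{\mu'}(x+i\varepsilon)-V(x)+\tau\log\big(L-(x-x_1)^2\big). \]
As $\varepsilon\downarrow0$, the sum of the first two terms converges uniformly on
$\Delta$ to a function that is maximal and constant near $x_0$. Near $x_0$ the
convergence holds in $C^2$, because $U^{\mu'}$ continues harmonically from the upper
half-plane by Schwarz reflection. For small $\varepsilon$ we can therefore choose
$x_1$ close to $x_0$ so that $\psi'(x_0)=0$. Then $\psi$ is concave on a fixed
neighborhood of $x_0$, and smaller than $\psi(x_0)$ outside it. We fix such
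$\varepsilon$ and $x_1$, so that $\psi\leq\psi(x_0)$ on $\Delta$.

Choose $\lfloor t'N/2\rfloor$ points $y_i\in\Delta$ with
$\frac2N\sum_i\delta_{y_i}\to\mu'$, and let
\[ \Pi_N(x)=c_N\big(L-(x-x_1)^2\big)^{\lfloor\tau N/2\rfloor}
 \prod_i\big((x-y_i)^2+\varepsilon^2\big). \]
Its degree is at most $(t'+\tau)N$. Write $\Pi_Ne^{-NV_N/2}=e^{-N\varphi_N}$, and
choose $c_N>0$ so that $\min_\Delta\varphi_N=0$. Then $\varphi_N$ converges to
$\varphi=(\psi(x_0)-\psi)/2$ uniformly on a complex neighborhood of $\Delta$, where
$|\varphi_N|\leq B$, say. For $0<\theta<B$ put
\[ F_N=\sum_{0\leq i\leq\theta N}\frac{(N\varphi_N)^i}{i!}. \]
On $\Delta$, the product $e^{-N\varphi_N}F_N$ is the probability that a Poisson
variable with mean $N\varphi_N$ is at most $\theta N$. It lies in $[0,1]$, and it
tends to $1$ uniformly on $J=\{\varphi<\theta/2\}$.

On the complex neighborhood we have $|F_N|\leq(eB/\theta)^{\theta N}$. By
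Bernstein's approximation theorem there are real polynomials $R_N$ of degree at most
$\tau N$ with
\[ \max_\Delta|F_N-R_N|\leq C\rho^{-\tau N}(eB/\theta)^{\theta N}, \]
where $C$ and $\rho>1$ do not depend on $\theta$. We take $\theta$ so small that this
tends to zero. Then $\Pi_NR_Ne^{-NV_N/2}$ is bounded on $\Delta$ and tends to $1$
uniformly on $J$. To obtain $P_N$, multiply $\Pi_NR_N$ by polynomials of degree
$o(N)$ that converge uniformly to $\sqrt f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scalar}}

If $t=0$ and $S=\{x_0\}$, then Lemma~\ref{lem:local} gives
$a_d^2+a_{d+1}^2+(b_d-x_0)^2=\int(x-x_0)^2p_d^2\,d\sigma_N\to0$. So let $t>0$. After
an affine change of variable, $S=[-2,2]$.

For $\Im z>0$ and polynomials $P$ of degree at most $2d-2$ one has the classical
identity
\begin{equation}\label{BS}
\int P\,d\sigma_N=\frac{\Im z}{\pi}\int_\R\frac{P(x)\,dx}{a_d|p_d(x)-zp_{d-1}(x)|^2}.
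\end{equation}
Indeed, for real $s$ the quadrature rule with nodes at the zeros of $p_d-sp_{d-1}$
and weights $1/\big(a_d(p_d'p_{d-1}-p_{d-1}'p_d)\big)$ is exact for such $P$.
Averaging it against $\Im z\,ds/(\pi|s-z|^2)$, and substituting
$s=p_d(x)/p_{d-1}(x)$, gives \eqref{BS}.

Put $q_N=a_d|p_d-zp_{d-1}|^2e^{-NV_N}$. With $J$, $f$ and $P_N$ as in
Lemma~\ref{lem:approx}, put $f_N=P_N^2e^{-NV_N}$. Let $g\geq0$ be continuous with
compact support in $J$. By the Cauchy--Schwarz inequality and \eqref{BS},
\[ \Big(\int_\Delta\sqrt{f_Ng\sigma'}\,dx\Big)^2
 \leq\int_\Delta\frac{f_N}{q_N}\,dx\int gq_N\,d\sigma
 \leq\frac\pi{\Im z}\int f_N\,d\sigma\int gq_N\,d\sigma. \]
We first let $N\to\infty$. Next we let $f$ converge in $L^1(\sigma+dx)$ to the
function that equals $g/\sigma'$ where $\sigma'>\varepsilon$, except on a Lebesgue
null set carrying the singular part of $\sigma$, and vanishes elsewhere. Finally we
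let $\varepsilon\to0$. The result is
\begin{equation}\label{lower}
\liminf_{N\to\infty}\ a_d\int g\,|p_d-zp_{d-1}|^2\,d\sigma_N
 \geq\frac1\pi\int g\,\Im z\,dx.
\end{equation}
By a partition of unity, \eqref{lower} holds for all continuous $g\geq0$ with compact
support in $(-2,2)$. It also holds if $z$ is a continuous function of $x$. To see
this, freeze $z$ on each piece of a fine partition, and use
$\int(p_d^2+p_{d-1}^2)\,d\sigma_N=2$ to bound the error.

Take $z=s+\frac12\big(x+i\sqrt{4-x^2}\big)$ with $s\in\R$. On $S$ we have
\[ |p_d-zp_{d-1}|^2=\Big(p_d-\Big(s+\frac x2\Big)p_{d-1}\Big)^2
 +\Big(1-\frac{x^2}4\Big)p_{d-1}^2. \]
The integral of the right-hand side over $\Delta$ with respect to $\sigma_N$ is
$2-a_d+sb_{d-1}+s^2$. Its integral over $\Delta\setminus S$ is at least $-o(1)$ by
Lemma~\ref{lem:local}. Let $g$ increase to $1$ on $(-2,2)$ in \eqref{lower}. Every
limit point $(a,b)$ of $(a_d,b_{d-1})$ then satisfies
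\[ a(2-a+sb+s^2)\geq\frac1{2\pi}\int_{-2}^2\sqrt{4-x^2}\,dx=1. \]
For $s=-b/2$ this reads $(a-1)^2+ab^2/4\leq0$. Hence $a=1$ and $b=0$. Since $d$ may
be replaced by $d+1$, the proposition follows. \qed

\subsection{The orthogonal polynomial ensemble}

Consider $d$ particles with joint law proportional to
$\Van(x)^2\prod d\sigma_N(x_i)$. Let $\eta$ be their counting measure, and let $Z(d)$
be the $d\times d$ Hankel determinant of $\sigma_N$, with $Z(0)=1$ and $Z(-1)=0$. Let
$\omega$ be the arcsine measure on $S$. We denote by $f_i$ the cosine coefficients of
$f$ when $S$ is parametrized affinely by $\cos\theta$. If $S$ is a point, then
$f_i=0$ for $i\geq1$. The next corollary uses the link between fluctuations and
recurrence coefficients found in \cite{BD}.

\begin{corollary}\label{cor:OPE}
Let $d/N\to t$, and let $f$ be real analytic on $\Delta$. Then
\begin{enumerate}
\item[\rm(a)] $Z(d+1)Z(d-1)/Z(d)^2\to(|S|/4)^2$;
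\item[\rm(b)] $\E_{d+1}\eta(f)-\E_d\eta(f)\to\omega(f)$;
\item[\rm(c)] $\Var\eta(f)\leq a_d^2\max_\Delta|f'|^2$ and
$\Var\eta(f)\to\frac14\sum_{i\geq1}if_i^2$;
\item[\rm(d)] $\eta(f)-\E\eta(f)$ converges in law to a centered normal variable with
this variance.
\end{enumerate}
\end{corollary}

\begin{proof}
The quotient in (a) is $a_d^2$. The ensemble is determinantal with the
Christoffel--Darboux kernel $K_d$, so the variance is
$\frac12\iint(f(x)-f(y))^2K_d(x,y)^2\,d\sigma_N\,d\sigma_N$. This equals $a_d^2$ for
$f(x)=x$, which gives the bound in (c).

If $\mathsf J$ is the Jacobi matrix, then the difference in (b) is
$f(\mathsf J)_{d,d}$, and the variance is $\sum_{i<d\leq j}f(\mathsf J)_{i,j}^2$. For
polynomial $f$ these involve a bounded number of coefficients near position $d$, so
their limits follow from Proposition~\ref{prop:scalar}. Approximation in $C^1$ gives
the general case. Finally,
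\begin{equation}\label{laplace}
\log\E\exp\big(\eta(f)-\E\eta(f)\big)=\int_0^1(1-s)\Var_s\eta(f)\,ds,
\end{equation}
where $\Var_s$ refers to the field $V_N-sf/N$. Part (c) applies to this field as
well, and (d) follows.
\end{proof}

\section{Fixed numbers of particles}\label{sec:fixed}

From now on, until the end of Section~\ref{sec:sum}, Assumptions~\ref{ass:basic} and
\ref{ass:connected} are in force. We fix a spanning tree $\cT$ of charged edges.

\subsection{Concentration}

\begin{lemma}\label{lem:LDP}
Consider either the graph ensemble of an index $n'$ with $n'/N\to\bar n$, or the
ensemble $Z_N(m;0)$ of a single flow with $m/N\to t$. For every weak neighborhood
$\mathcal U$ of $\mu$ there is $\delta>0$ such that, for large $N$, the probability
that $\eta/N\notin\mathcal U$ is at most $e^{-\delta N^2}$.
\end{lemma}

\begin{proof}
In the first case there are flows with $\partial m=n'$ and $m/N\to t$. To find them,
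round $Nt_e$ for $e\notin\cT$ and solve for the entries on $\cT$. In particular, $n'$
is admissible for large $N$.

We can approximate $\mu$ in energy by measures $t_e\rho_e\,dx$, where each $\rho_e$
is a bounded probability density that vanishes outside a set
$\{\sigma_e'\geq\varepsilon\}$. For this, contract $\mu_e$ slightly, smooth it,
restrict it to such a set, and renormalize. Jensen's inequality with respect to the
densities $\rho_e$ then gives
$\liminf N^{-2}\log Z_N(m;0)\geq-\cE(\mu)$.

For the upper bound, truncate the logarithmic kernel from above, so that the energy
becomes weakly continuous. Letting first $N$ and then the truncation level tend to
infinity, we see that the configurations with $\eta/N$ outside an open set
$\mathcal U$ have total weight at most $\exp(-N^2\inf\cE+o(N^2))$. The infimum is
over the competitors in \eqref{problem} outside $\mathcal U$. It exceeds $\cE(\mu)$
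by compactness and uniqueness.
\end{proof}

\subsection{The limiting Gaussian integral}

For $\rho>1$ let $\cA$ be the real Hilbert space of vectors of functions in which the
functions $\rho^{-i}T_{e,i}$ form an orthonormal basis. Here $T_{e,i}$ is the $i$th
Chebyshev polynomial of $\Delta_e$, extended by zero to the other edges. Convergence
in $\cA$ implies uniform convergence on a complex neighborhood of the intervals. We
identify a vector of measures $\nu$ with an element of $\cA$ through
$\langle f,\nu\rangle=\nu(f)$. Weak convergence of a sequence of measures then
implies convergence in norm.

The kernel of $K$ is analytic because adjacent intervals are disjoint. So its double
Chebyshev coefficients decay geometrically, and for $\rho$ close to $1$ the form $K$
is given by a self-adjoint trace class operator on $\cA$. As a function,
$(K\nu)_e=\sum_{e'\sim e}U^{\nu_{e'}}$.

For $u\in\cA$, let $\Gamma u$ be the vector of signed measures $\xi_e$ of mass zero on
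$S_e$ for which $2U^{\xi_e}-u_e$ is constant on $S_e$. If $S_e$ is a point, then
$\xi_e=0$. In the cosine parametrization of $S_e$ we have
$\log\frac1{|x-y|}=-\log\kappa_e+\sum_{i\geq1}\frac2i\cos i\theta\cos i\theta'$.
If $u_{e,i}$ are the cosine coefficients of $u_e$ on $S_e$, it follows that
$d\xi_e=\frac1{2\pi}\sum_iiu_{e,i}\cos i\theta\,d\theta$ and
\begin{equation}\label{Gamma}
\langle u,\Gamma u\rangle=\frac14\sum_e\sum_{i\geq1}iu_{e,i}^2=2\sum_eI(\xi_e).
\end{equation}
Thus $\Gamma$ is the limiting covariance from Corollary~\ref{cor:OPE}, taken
independently on each edge. By part (c) of that corollary its diagonal entries are
$O(i^4\rho^{-2i})$. So $\Gamma$ is a non-negative trace class operator.

\begin{lemma}\label{lem:gauss}
All eigenvalues of $\Gamma^{1/2}K\Gamma^{1/2}$ are greater than $-1$. With
$\widehat\Gamma=\Gamma(\Id+K\Gamma)^{-1}$, the problems \eqref{defHQ} have unique
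solutions, and
\begin{equation}\label{explicit}
\nu_h=\omega_h-\widehat\Gamma K\omega_h,\qquad H(h)=\frac12K(\omega_h,\nu_h),\qquad
Q(f)=\langle f,\widehat\Gamma f\rangle.
\end{equation}
If $\zeta$ is a Gaussian vector in $\cA$ with mean $\omega_h$ and covariance
$\Gamma$, then
\begin{equation}\label{gaussint}
\E\exp\Big(\langle f,\zeta\rangle-\frac12K(\zeta,\zeta)\Big)
=\frac{\exp\big(-H(h)+\nu_h(f)+\frac12Q(f)\big)}
 {\det(\Id+\Gamma^{1/2}K\Gamma^{1/2})^{1/2}}.
\end{equation}
\end{lemma}

\begin{proof}
An eigenvector with eigenvalue $\lambda\neq0$ has the form $\Gamma^{1/2}u$. Put
$\xi=\Gamma u\neq0$. By \eqref{Gamma} and \eqref{positive},
\[ (1+\lambda)\|\Gamma^{1/2}u\|^2=2\sum_eI(\xi_e)+K(\xi,\xi)=2\cE_0(\xi)>0. \]
This proves the first statement. It also shows that $\Id+K\Gamma$ is invertible,
since $K\Gamma$ has the same non-zero eigenvalues.

By \eqref{positive}, the first functional in \eqref{defHQ} is strictly convex and the
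second is strictly concave. Their variational equations are
$\xi=-\Gamma K(\omega_h+\xi)$ and $\xi=\Gamma(f-K\xi)$. The solutions are the signed
measures $-\widehat\Gamma K\omega_h$ and $\widehat\Gamma f$, which gives
\eqref{explicit}. Formula \eqref{gaussint} follows by completing the square.
\end{proof}

\subsection{Decoupling of the edges}

\begin{proposition}\label{prop:fixed}
Let $m$ be a sequence of flows with $m/N\to t$. There are $u_N\to K\mu$ in $\cA$, and
vectors of measures $M_N$ with $M_N/N\to\mu$, for which the following holds. Let
$Z_e(d)$ be the Hankel determinants of $\exp(-N(V_e+u_{N,e}))\sigma_e$. Then for fixed
$h\in\Z^E$ with $m+h\geq0$, and for $f$ analytic near the intervals,
\begin{equation}\label{fixedformula}
\frac{Z_N(m+h;f)}{Z_N(m;0)}
=\exp\Big(M_N(f)-H(h)+\nu_h(f)+\frac12Q(f)+o(1)\Big)
 \prod_e\frac{Z_e(m_e+h_e)}{Z_e(m_e)}.
\end{equation}
This is uniform for $f$ bounded on a fixed complex neighborhood.
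\end{proposition}

\begin{proof}
\emph{Step 1: the fixed point.}
For $u\in\cA$, consider independent orthogonal polynomial ensembles on the edges, with
$m_e$ particles and external fields $V_e+u_e$. Let $M_N(u)$ and $\Gamma_N(u)$ be the
mean and the covariance operator of $\eta$. Put $u_*=K\mu$, so that
$V+u_*=\widehat V$.

By Corollary~\ref{cor:OPE}(c), the entries of $\Gamma_N(u)$ tend to those of $\Gamma$
whenever $N\to\infty$ and $u\to u_*$. The diagonal entries are $O(i^4\rho^{-2i})$
uniformly, so the convergence holds in norm. As this is true along all such
sequences, for every $\delta>0$ there is $\varepsilon>0$ such that
\begin{equation}\label{uniformcov}
\|\Gamma_N(u)-\Gamma\|\leq\delta\qquad
\text{for $\|u-u_*\|\leq2\varepsilon$ and $N$ large.}
\end{equation}
Moreover $M_N(u_*)/N\to\mu$. On a charged edge this is Lemma~\ref{lem:LDP} for a graph
with one edge, and on the other edges it is trivial.

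The map $\Psi_N(u)=u-KM_N(u)/N$ has derivative $\Id+K\Gamma_N(u)$, and
$\Psi_N(u_*)\to0$. By \eqref{uniformcov}, the map
$u\mapsto u-(\Id+K\Gamma)^{-1}\Psi_N(u)$ has Lipschitz constant at most $1/2$ on a
fixed ball around $u_*$. It moves $u_*$ by $o(1)$, so it has a fixed point
$u_N\to u_*$. With $M_N=M_N(u_N)$ we have
\begin{equation}\label{fixedpoint}
KM_N=Nu_N,\qquad M_N/N\to\mu.
\end{equation}
The limit holds because $M_N(u)/N$ has the bounded derivative $-\Gamma_N(u)$. These
properties persist if $\rho$ is decreased. We may therefore assume that the real and
imaginary parts of $f$ belong to $\cA$.

\emph{Step 2: an exact formula.}
Let $\E_h$ refer to the independent ensembles with fields $V+u_N$ and with $m+h$
particles. Put $\zeta=\eta-M_N$. The factors in \eqref{defZ} that couple different
edges multiply to $\exp(-\frac12K(\eta,\eta))$. By \eqref{fixedpoint},
\[ \tfrac12K(\eta,\eta)=\tfrac12K(\zeta,\zeta)+N\eta(u_N)-\tfrac12K(M_N,M_N), \]
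and therefore
\begin{equation}\label{exact}
Z_N(m+h;f)=\exp\Big(\frac12K(M_N,M_N)+M_N(f)\Big)\prod_eZ_e(m_e+h_e)\cdot
 \E_h\exp\Big(\langle f,\zeta\rangle-\frac12K(\zeta,\zeta)\Big).
\end{equation}
By Corollary~\ref{cor:OPE}(b), $\E_h\zeta\to\omega_h$ in $\cA$. By parts (c) and (d),
$\zeta^\circ=\zeta-\E_h\zeta$ converges in law in $\cA$ to a centered Gaussian vector
with covariance $\Gamma$. It remains to show that the expectation in \eqref{exact}
converges to \eqref{gaussint}.

\emph{Step 3: uniform integrability.}
Put $B=(\Gamma+\delta\,\Id)^{1/2}$, and let $L\geq0$ be the negative part of $BKB$. It
is a trace class operator. By Lemma~\ref{lem:gauss} we can fix $\delta>0$ and $r>1$
with $r\|L\|<1$. The estimate \eqref{uniformcov} also holds with $m+h$ particles, and
together with \eqref{laplace} it gives
\begin{equation}\label{subgauss}
\E_h\exp\langle g,\zeta^\circ\rangle\leq\exp\big(\tfrac12\|Bg\|^2\big)
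\qquad\text{for }\|g\|\leq\varepsilon N.
\end{equation}
Let $g$ be an independent centered Gaussian vector with covariance
$\Lambda=rB^{-1}LB^{-1}$. Note that $\Lambda\geq-rK$. Choose $\varepsilon'>0$ with
$\varepsilon'\|\Lambda\|\leq\varepsilon/2$. If $\|\zeta^\circ\|\leq\varepsilon'N$ and
$N$ is large, then
\[ \E_g\big[\exp\langle g,\zeta^\circ\rangle;\ \|g\|\leq\varepsilon N\big]
 =\exp\big(\tfrac12\langle\zeta^\circ,\Lambda\zeta^\circ\rangle\big)\,
 \mathbb P_g\big(\|g+\Lambda\zeta^\circ\|\leq\varepsilon N\big)
 \geq\tfrac12\exp\big(-\tfrac r2K(\zeta^\circ,\zeta^\circ)\big). \]
Taking $\E_h$ and using \eqref{subgauss}, we obtain
\[ \E_h\big[\exp\big(-\tfrac r2K(\zeta^\circ,\zeta^\circ)\big);\
 \|\zeta^\circ\|\leq\varepsilon'N\big]
 \leq2\,\E_g\exp\big(\tfrac12\|Bg\|^2\big)=2\det(\Id-rL)^{-1/2}<\infty. \]
The remaining terms in the exponent in \eqref{exact} are affine in $\zeta^\circ$, with
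bounded coefficients. By \eqref{subgauss} and H\"older's inequality, the integrand is
uniformly integrable on the event $\|\zeta^\circ\|\leq\varepsilon'N$. So its
expectation over this event converges to \eqref{gaussint}.

On the complementary event, $\eta/N$ lies outside a fixed weak neighborhood of $\mu$.
By Lemma~\ref{lem:LDP}, for $f=0$ this event contributes a fraction $e^{-\delta'N^2}$
or less of the whole expectation. A general $f$ changes the integrand by a factor
$e^{O(N)}$. The contribution is therefore $o(1)$. Dividing \eqref{exact} by the case
$h=0$, $f=0$ gives \eqref{fixedformula}. The argument is unchanged for a convergent
sequence of functions $f$, so the uniformity follows from Montel's theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:theta}}\label{sec:sum}

Let $m^*$ maximize $Z_N(m;0)$ among the flows with $\partial m=n$. The number of flows
is polynomial in $N$, so Lemma~\ref{lem:LDP} gives $m^*/N\to t$. We apply
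Proposition~\ref{prop:fixed} to $m^*$. For $e=(k,l)$ and $i\in\Z$ put
\[ r_e(i)=\exp\big(-(\lambda_k+\lambda_l)i\big)\frac{Z_e(m^*_e+i)}{Z_e(m_e^*)}, \]
which is zero if $m_e^*+i<0$. Since $\cT$ is a tree, we can choose the real numbers
$\lambda_v$, depending on $N$, so that $r_e(1)=1$ for all $e\in\cT$. Define
\[ z_N(h;f)=\exp\big(-\lambda\cdot\partial h-M_N(f)\big)\frac{Z_N(m^*+h;f)}{Z_N(m^*;0)}, \]
with the value zero if $m^*+h$ is not a flow. For fixed $h$ we then have
\begin{equation}\label{zN}
z_N(h;f)=\exp\Big(-H(h)+\nu_h(f)+\frac12Q(f)+o(1)\Big)\prod_er_e(h_e).
\end{equation}

\subsection{The factors $r_e$}

We have $r_e(0)=1$. By Corollary~\ref{cor:OPE}(a),
\begin{equation}\label{rturan}
r_e(i+1)\,r_e(i-1)=(\kappa_e^2+o(1))\,r_e(i)^2.
\end{equation}
So $r_e(-1)\to\kappa_e^2>0$ on $\cT$. For $e\notin\cT$, let $h$ have alternating
entries $\pm1$ along the cycle in $\cT\cup\{e\}$, and zeros elsewhere. Then
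$\partial h=0$, and $z_N(\pm h;0)\leq1$ by the choice of $m^*$. It follows from
\eqref{zN} that
\begin{equation}\label{rbound}
r_e(1)\leq C,\qquad r_e(-1)\leq C\qquad\text{for all }e\in E.
\end{equation}

If $e$ is charged, put $s_e=1$ and $y_e=r_e(1)$. By \eqref{rturan} and
\eqref{rbound}, $y_e$ is bounded away from zero and infinity. If $e$ is not charged,
choose $s_e=\pm1$ so that $r_e(s_e)\geq r_e(-s_e)$, and define $y_e>0$ by
$y_e^{s_e}=r_e(s_e)$. In this case \eqref{rturan} and \eqref{rbound} show that
$r_e(-s_e)\to0$, and that $r_e(i)\to0$ for $|i|\geq2$. In both cases we obtain, for
fixed $i$,
\begin{equation}\label{rform}
r_e(i)=y_e^i\,\kappa_e^{i(i-s_e)}+o(1),
\end{equation}
and both sides are bounded.

\subsection{A Gaussian bound}

For $L>0$ consider the quadratic form
\[ H_L(h)=H(h)-\sum_{t_e>0}h_e^2\log\kappa_e+L\sum_{t_e=0}h_e^2. \]
Suppose that $h\neq0$ is supported on the charged edges and $\partial h=0$. Since
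$U^{\omega_e}=-\log\kappa_e$ on $S_e$, we have $H_L(h)=\cE_0(\nu_h)$, and this is
positive by \eqref{positive}. By compactness of the unit sphere we can therefore fix
$L$ and $\delta_0>0$ with
\begin{equation}\label{coercive}
H_L(h)+L|\partial h|^2\geq2\delta_0|h|^2\qquad\text{for all }h\in\R^E.
\end{equation}

Let $f$ be real and $F(m)=\log Z_N(m;f)$. Proposition~\ref{prop:fixed} and
Corollary~\ref{cor:OPE}(a) apply to \emph{every} sequence with $m/N\to t$. Along each
such sequence, the mixed second differences of $F$ converge to those of $-H_L$. The
upper limits of the pure second differences of $F$ are at most those of $-H_L$. So
for any $\delta>0$ there is $\varepsilon>0$ such that these comparisons hold, with an
error of at most $\delta$, for all $|m-m^*|\leq\varepsilon N$ and large $N$.

Go from $m^*$ to a flow $m^*+h$ by unit steps, moving monotonically in each
coordinate. The increment of $F$ in one step is a one-sided first difference at $m^*$,
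plus one second difference for each earlier step. Two steps in the same coordinate
have the same direction, so the pure second differences occur with a plus sign. By
\eqref{zN} and \eqref{rbound}, the one-sided first differences of
$F(m)-\lambda\cdot\partial m$ at $m^*$ are bounded above. Summation gives
\[ \log z_N(h;f)\leq C(1+|h|)-H_L(h)+\delta|E|\,|h|^2. \]
We take $\delta=\delta_0/|E|$. For fixed $j$, \eqref{coercive} yields
\begin{equation}\label{tail}
|z_N(h;f)|\leq\exp\big(C(1+|h|)-\delta_0|h|^2\big),\qquad
\partial h=j,\quad|h|\leq\varepsilon N.
\end{equation}
For complex $f$ the same bound follows by passing to the real part.

By Lemma~\ref{lem:LDP} for the index $n+j$, the terms with $|h|>\varepsilon N$ make up
a fraction $e^{-\delta'N^2}$ or less of $\sum_{\partial h=j}z_N(h;0)$. A general $f$
changes them by a factor $e^{O(N)}$. So their sum is $o(1)$.

\subsection{Conclusion of the proof}

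Put
\[ \theta_N(j;f)=\sum_{\partial h=j}\exp\big(-H(h)+\nu_h(f)\big)
 \prod_ey_e^{h_e}\kappa_e^{h_e(h_e-s_e)}. \]
In a non-zero term, $h_e\in\{0,s_e\}$ on every edge that is not charged. So by
\eqref{coercive} the terms satisfy a bound like \eqref{tail}. There is exactly one
integer vector $h$ on $\cT$ with $\partial h=j$, and for real $f$ its term is bounded
away from zero. Hence $\theta_N(j;f)$ is bounded, and for real $f$ it is bounded away
from zero. From \eqref{zN}, \eqref{rform} and dominated convergence we obtain
\begin{equation}\label{almost}
\cZ_N(n+j;f)=Z_N(m^*;0)\exp\Big(\lambda\cdot j+M_N(f)+\frac12Q(f)\Big)
 \big(\theta_N(j;f)+o(1)\big).
\end{equation}

It remains to bring this into the form \eqref{master}. We have
$\lambda\cdot j=\sum_{e=(k,l)}(\lambda_k+\lambda_l)h_e$, so this factor can be absorbed
into the $y_e$. Let $h^0$ be the indicator vector of the edges with $s_e=-1$. Put
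$m_N=m^*-h^0$, and substitute $h-h^0$ for $h$. The exponent of $\kappa_e$ becomes
$h_e(h_e-1)$. The linear terms that come from $H$ are absorbed into $y_N$, the
constants go into $C_N$, and $M_N$ is replaced by $M_N-\nu_{h^0}$. None of these
changes depends on $j$ or $f$. Since $h^0$ takes finitely many values, the bounds on
$\theta_N$ give the stated bounds on $\Theta_N(j;f)/\Theta_N(j;0)$. All estimates were
uniform in $f$ in the stated sense. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
By \eqref{nocancel} we have $|D(n+j)|=\cZ_N(n+j;0)$. So \eqref{turan} follows from
\eqref{master}, and the bounds on this ratio follow from \eqref{almost}.

Let $x_+$ be the right endpoint of the rightmost interval. By \eqref{heine} and
\eqref{master},
\[ P_{n+j,k}(z)\exp\Big(-M_N(f_z)-\frac12Q(f_z)\Big)
 =\frac{\Theta_N(j;f_z)}{\Theta_N(j;0)}+o(1), \]
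locally uniformly on $\C\setminus(-\infty,x_+]$. The left-hand sides are analytic and
locally bounded there. They have no zeros, by Corollary~\ref{cor:zeros} and
\eqref{heine}, and they are bounded away from zero at each real $z>x_+$. By Hurwitz's
theorem they are locally uniformly bounded away from zero. Dividing by the case $j=0$
gives \eqref{ratio}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fluct}]
Part (a) is Lemma~\ref{lem:LDP}. The probability of the flow $m^*+h$ is proportional to
$z_N(h;0)$, so tightness and (b) follow from \eqref{zN}, \eqref{rform} and
\eqref{tail}. By \eqref{master}, the Laplace transforms of the two variables in (c) are
locally bounded and differ by $o(1)$. This proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:brown}}\label{sec:proofbrown}

\subsection{The graph}

By linear programming duality there are numbers $\alpha_v$ with
$c_{k,l}\geq\alpha_k+\alpha_l$, such that a plan is optimal if and only if it is
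supported on the pairs where equality holds. Each such pair belongs to $G$. Indeed, an
optimal plan has connected support, so we can move a little mass around a cycle through
that pair.

Subtracting $\alpha_k+\alpha_l$ from $V_{k,l}$ changes neither the ensemble nor the
minimizer of the energy. After this, $V_e$ is a positive multiple of $(x-x_e)^2$ if $e$
is an edge of $G$, and $V_e$ has a positive minimum otherwise.

Suppose that two segments $(k,l)$ and $(k',l')$ of $G$ meet at a point that is not a
common endpoint. By Assumption~\ref{ass:brown} they cross transversally at an interior
point. Exchange their second halves and straighten the two broken lines. This strictly
decreases the action $\frac12\int\dot x^2$, and so
\[ c_{k,l'}+c_{k',l}<c_{k,l}+c_{k',l'}=\alpha_k+\alpha_{l'}+\alpha_{k'}+\alpha_l, \]
which is impossible. Hence the segments meet only at common endpoints.

We can therefore fix $\delta>0$ with the following property. Segments with different
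sources are more than $4\delta$ apart at all common times $\leq0$, and segments with
different sinks are more than $4\delta$ apart at all common times $\geq0$. In
particular, the intervals $\Delta_e=[x_e-\delta,x_e+\delta]$ of the edges of $G$ are
disjoint.

\subsection{Localization of the particles}

Consider the ensemble on the complete bipartite graph from the first step in
Section~\ref{sec:brown}. A particle at $x$ on the edge $e$ is \emph{bad} if $e$ is not
an edge of $G$, or if $x\notin\Delta_e$. There is $c_0>0$ such that $V_e(x)\geq c_0$ for
every bad particle.

\begin{lemma}\label{lem:bad}
If $T$ is small enough, then for large $N$ the probability that there is a bad particle
is at most $2e^{-N}$.
\end{lemma}

\begin{proof}
Let $T\leq1/2$. The constants $C$ below do not depend on $T$ or $N$. We use the two
elementary bounds
\begin{equation}\label{elementary}
|x-y|\leq(1+|x|)(1+|y|),\qquad
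\frac1{2\sqrt T}\int_{x_e-\sqrt T}^{x_e+\sqrt T}\log|x-y|\,dx\geq\frac12\log T-1.
\end{equation}
An optimal plan has connected support, so for large $N$ there is a flow on $G$ with
$\partial m=n$. Place its particles uniformly within $\sqrt T$ of the points $x_e$.
Jensen's inequality shows that the partition function is at least
$\exp(-CN^2\log\frac1T)$. By the first bound in \eqref{elementary}, the configurations
with $\eta(V)>\varepsilon N$ have total weight at most
$\exp(CN^2-\varepsilon N^2/(2T))$. So for fixed $\varepsilon\in(0,1)$ and small $T$, the
event
\[ \Omega=\{\eta(V)\leq\varepsilon N\} \]
has probability at least $1-e^{-N^2}$.

On $\Omega$ the particles satisfy $\sum\log(1+|x|)\leq CN$, and at most
$\varepsilon N/c_0$ of them lie outside $G$. We can fix $\varepsilon$ so small that on
$\Omega$, for large $N$, the occupied edges of $G$ connect all vertices. Otherwise a
limit of the vectors $m/N$ would be an optimal plan with disconnected support.

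Now take a configuration in $\Omega$ with a bad particle on $e=(k,l)$. There is a simple
path $e_1,\ldots,e_{2r+1}$ of occupied edges of $G$ from $k$ to $l$; we take $e_1=e$ and
$r=0$ if $e$ is an edge of $G$. Remove the bad particle, and one particle from each of
$e_2,e_4,\ldots,e_{2r}$. The remaining configuration $\zeta$ can be completed to the
index $n$ in two ways.

The first way puts back particles of the kind that were removed. By the first bound in
\eqref{elementary}, the integral over their positions is at most
$\exp(CN-c_0N/(2T))$ times the weight of $\zeta$. The second way adds one particle to
each of $e_1,e_3,\ldots,e_{2r+1}$. By the second bound and Jensen's inequality, the
integral over their positions is at least $\exp(-CN\log\frac1T)$ times the weight of
$\zeta$.

We integrate over $\zeta$. A full configuration arises as a completion of the second kind
in at most $N^{r+1}$ ways, and there are finitely many choices of $e$ and of the path. So
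the probability that $\Omega$ occurs and there is a bad particle is at most
\[ \exp\Big(-\frac{c_0N}{2T}+CN\log\frac1T\Big). \]
This is at most $e^{-N}$ for small $T$.
\end{proof}

\subsection{Conclusion of the proof}

Conditioned on having no bad particle, the ensemble of the first step is exactly the
graph ensemble in part (a). So for (a) it is enough to show that the event in the third
step has probability $1-O(e^{-N})$.

The non-intersecting bridges from the source $k$ to the points $x^k$ are distributed as
the eigenvalues of a Hermitian Brownian bridge from $a_k\Id$ to the diagonal matrix with
entries $x^k$. This follows from \cite{Dys} and unitary invariance. The matrix bridge is
the sum of the linear interpolation and a bridge from $0$ to $0$, which has size at most
$N$ and variance $T/N$ per unit time. A net argument on the unit sphere shows that the
operator norm of the latter exceeds $\delta$ at some time with probability at most
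$\exp(CN-\delta^2N/(CT))$. For small $T$ this is at most $e^{-N}$. The same holds at the
sinks.

Suppose that none of these exceptional events occurs and that there is no bad particle.
By Weyl's inequality, every path stays within $2\delta$ of the segment of its edge. By
the choice of $\delta$, paths with different sources do not meet before time $0$, and
paths with different sinks do not meet after time $0$. The remaining meetings are
excluded by the second step. This proves (a).

The intervals are disjoint and the fields are quadratic, so Assumption~\ref{ass:basic}
holds. The equilibrium masses form a plan supported on $G$. Such a plan is optimal and
therefore connected, which is Assumption~\ref{ass:connected}. This proves (b).

For (c), substitute $x=x_e+\sqrt T\,y$ on each edge. Then $I(\mu_e)$ becomes
$\frac12t_e^2\log\frac1T$ plus the energy of the rescaled measure, and the external field
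becomes a fixed positive multiple of $y^2$. The terms in $K$ are bounded because the
intervals are disjoint. Hence the minimum of $\cE$ for given masses $t$ is
\[ \frac12\log\frac1T\,\sum_et_e^2+O(1)\qquad\text{as }T\to0, \]
uniformly over the optimal plans $t$. The strictly convex function $\sum_et_e^2$ has a
unique minimum on the compact convex set of these plans, and (c) follows. \qed

\end{document}
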